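# Unsupervised Disentanglement Remains Impossible under the Inductive Bias of Orthogonal Jacobians

Claude

*Autonomous unpublished manuscript*

## Abstract

Locatello et al. (2019) proved that every factorized prior is preserved by infinitely many bijections that entangle all factors of variation, so that disentanglement requires an inductive bias. A prominent candidate for this bias is that the Jacobian of the generator has orthogonal columns. We prove that the impossibility survives it. For every latent dimension $d\ge2$, every $C^1$ generator of full rank and every positive $C^1$ prior, factorized or not, we construct locally bi-Lipschitz bijections that preserve the prior, entangle all factors, and make the Jacobian columns of the reparametrized generator exactly orthogonal almost everywhere. These bijections uniformly approximate any prescribed diffeomorphism that preserves the prior. We determine the distortion they need up to a constant factor. We also show that smooth entangled models of bounded distortion make orthogonality penalties arbitrarily small.

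## 1 Introduction

A latent variable model draws factors of variation $z\in\mathbb R^d$ from a prior $P$ and produces an observation $x=g(z)\in\mathbb R^m$, possibly corrupted by noise. A learner who sees only $x$ would like to recover each coordinate of $z$, up to reordering and coordinatewise reparametrization. If a bijection $f$ preserves $P$, then the generators $g$ and $g\circ f$ produce the same data, although they disagree about what the factors are.

Locatello et al. (2019, Theorem 1) showed that this disagreement can be complete. For $d>1$ and any factorized density, infinitely many such $f$ have $\partial f_i/\partial z_j\neq0$ almost everywhere for all $i,j$. Their theorem says nothing about the form of $g\circ f$. One may therefore hope to exclude $g\circ f$ by restricting the class of generators.

A widely studied restriction asks that the vectors $\partial g/\partial z_1,\dots,\partial g/\partial z_d$ be orthogonal. This is the assumption of *independent mechanism analysis* (IMA; Gresele et al., 2021). It is used as a regularizer (Wei et al., 2021), and it has been offered as the reason why variational autoencoders disentangle (Rolínek et al., 2019; Reizinger et al., 2022). A main argument in its favor is that the classical entangled solutions violate it under suitable assumptions.

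**Our contributions.** We show that an arbitrarily small displacement removes this violation.

- We strengthen the impossibility theorem so that the entangled generator has orthogonal Jacobian columns almost everywhere (Theorem 1). The prior need not factorize, and the partial derivatives of $f$ are locally bounded away from zero.
- We show that the factors of two equivalent orthogonal models can be arbitrarily close to independent of each other (Corollary 1).
- We prove that removing cosines of size $\rho$ between Jacobian columns costs a distortion of order $\sqrt\rho$, and that this order is optimal (Theorem 2).
- We show that a small orthogonality penalty gives no approximate identifiability, even among smooth models of bounded distortion (Theorem 3).

## 2 Other related work

Non-identifiability of nonlinear independent component analysis goes back to Hyvärinen and Pajunen (1999). Khemakhem et al. (2020) established it for general unconditional priors, with no constraint on the generator.

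Gresele et al. (2021) showed, under additional hypotheses, that orthogonality excludes the Darmois construction and the Gaussian rotation construction. Ghosh et al. (2023) extended this analysis to $m>d$. The closest work to ours is Buchholz et al. (2022). They proved identifiability for conformal generators, non-identifiability for volume-preserving generators, and a local form of identifiability for smooth orthogonal generators. They also found spurious orthogonal solutions for rotation-invariant data distributions, and conjectured that typical smooth orthogonal models are identifiable. Simon et al. (2026) argue for identifiability from orthogonality, again for smooth generators. Positive results are also known for local isometries (Horan et al., 2021), near-isometries (Buchholz and Schölkopf, 2024) and sparse Jacobians (Zheng et al., 2022). Our spurious solutions need no symmetry of the data. The exact ones are only locally bi-Lipschitz, so they do not contradict results about smooth generators.

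Our method is convex integration (Nash, 1954; Gromov, 1986), in the volume-preserving form of Müller and Šverák (1999). From this literature we take the use of lamination hulls, their realization by fast oscillations, and the mollification argument for convergence of gradients. The two-well solutions of Müller and Šverák in the plane, and the three-well solutions of Conti et al. (2007) in $\mathbb R^3$, already give nontrivial volume-preserving Lipschitz maps with orthogonal Jacobian columns.

What we add is a matrix construction that works in every dimension and from every starting Jacobian, has the optimal order of distortion, and forces complete entanglement. It orthogonalizes two columns at a time, as in the one-sided Jacobi method (Hestenes, 1958), but replaces each rotation by a pair of opposite shears.

## 3 Impossibility result

Let $d\ge2$ and let $\Omega\subset\mathbb R^d$ be open. A probability distribution $P$ on $\Omega$ with density $p>0$ is *regular* if every point has a neighborhood carrying a $C^1$ diffeomorphism $\varphi$ with $\det D\varphi=p$. There are two main examples.

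- Every positive $C^1$ density is regular. Locally, take $\varphi(z)=(\int_{t_0}^{z_1}p(t,z_2,\dots,z_d)\,dt,\,z_2,\dots,z_d)$. This chart is $C^\infty$ if $p$ is.
- Every product of densities that are continuous and positive on open intervals is regular. Take the marginal distribution functions.

A *generator* is a $C^1$ map $g:\Omega\to\mathbb R^m$ whose Jacobian has rank $d$ everywhere. A bijection is *locally bi-Lipschitz* if it and its inverse are locally Lipschitz. Such a map is differentiable almost everywhere. Appendix A proves the following theorem.

**Theorem 1.** *Let $P$ be regular, let $g$ be a generator, let $f_0$ be a $C^1$ diffeomorphism of $\Omega$ that preserves $P$ (for example the identity), and let $\varepsilon>0$. There are infinitely many locally bi-Lipschitz bijections $f:\Omega\to\Omega$ with the following properties.*

1. *If $z\sim P$, then $f(z)\sim P$.*
2. *For all $i,j$, we have $\partial f_i/\partial z_j\ne0$ almost everywhere. On each compact subset of $\Omega$, these derivatives are essentially bounded away from zero.*
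3. *The columns of $D(g\circ f)$ are nonzero and pairwise orthogonal almost everywhere.*
4. *$|f(z)-f_0(z)|\le\varepsilon$ for all $z\in\Omega$.*

Properties 1 and 2 contain the conclusion of Locatello et al. and extend it to regular non-factorized priors, a case they anticipated in a footnote. Their statement for rough factorized densities follows as well, up to null sets. One applies Theorem 1 to the uniform prior on the cube and conjugates by the marginal distribution functions, as in their proof. These functions and their quantile inverses have positive derivatives almost surely, so all partial derivatives remain nonzero.

Property 3 is the main addition. Suppose that the true generator $g$ has orthogonal Jacobian columns, and that the learner knows both this fact and the prior. Then $g\circ f$ has the same prior, yields the same data under any noise model, and satisfies the same constraint almost everywhere. No unsupervised method can tell which of the two produced the data.

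Property 4 shows that the two models can also differ at large scales, since $f_0$ may be any of the classical entangling diffeomorphisms. Moreover, the theorem does not assume that $g$ itself is orthogonal. Hence *every* generator with a regular prior that fits the data, including a Darmois solution, is a locally uniform limit of orthogonal models that fit the data exactly.

The theorem covers a whole class of biases. Consider a constraint of the form "the Jacobian lies in $\mathcal K$ almost everywhere". Suppose that it admits the generator $z\mapsto(z,0)$ and is invariant under orthogonal transformations of the observations and under rescaling of individual factors. Then $\mathcal K$ contains every matrix with nonzero orthogonal columns, so $g\circ f$ satisfies the constraint.

## 4 Key consequences

The proofs for this section are in Appendix B. Throughout, $\|\cdot\|$ is the Frobenius norm and $A_j$ is the $j$-th column of $A$. The condition number is the ratio of the largest to the smallest singular value.

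### 4.1 How different can two equivalent orthogonal models be?

**Corollary 1.** *Let $P$ be a product of densities that are continuous and positive on open intervals, and let $g$ be a generator. There are maps $f_n$ with properties 1–3 such that, for $z\sim P$, the law of $(z,f_n(z))$ converges weakly to $P\otimes P$.*

**Implication.** Consider a representation that recovers the factors of one model perfectly. Its rank correlations with the factors of an equivalent orthogonal model can all be arbitrarily close to zero. The same holds for mutual information computed with fixed bins.

### 4.2 How much distortion is needed?

**Theorem 2.** *Let $P$ be regular and let $Dg$ have condition number at most $\kappa$ on $\Omega$. Let $\rho$ be the supremum over $\Omega$ of the absolute cosines between distinct columns of $Dg$.*

*(a) There is $C=C(d,\kappa)$ such that, for all $\tau\in(0,1]$ and $\varepsilon>0$, some map $f$ as in Theorem 1 with $f_0=\mathrm{id}$ satisfies, almost everywhere,*
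$$\|Df-I\|,\ \|(Df)^{-1}-I\|\le C(\sqrt\rho+\tau),\qquad \min_{i,j}\left|\frac{\partial f_i}{\partial z_j}\right|\ge\frac\tau C .$$

*(b) Suppose that locally Lipschitz maps $f_n:\Omega\to\Omega$ have property 3, converge uniformly to the identity, and satisfy $\|Df_n-I\|\le R$ almost everywhere. Then $R\ge\sqrt\rho/\kappa$.*

**Implication.** The order $\sqrt\rho$ is optimal for every generator. If $g$ is already orthogonal, there are completely entangled alternatives whose distortion is arbitrarily small. The order $\tau$ of their entanglement is also optimal, since off-diagonal entries of $Df$ cannot exceed $\|Df-I\|$.

### 4.3 Does a small penalty identify smooth models?

In practice, orthogonality is encouraged by a *penalty*. By this we mean a continuous function $\mathcal R\ge0$ on matrices of rank $d$ that vanishes when the columns are orthogonal. Examples are $\sum_{i\ne j}(A_i\cdot A_j)^2$ and the IMA contrast
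$$c(A)=\sum_{j=1}^d\log|A_j|-\tfrac12\log\det(A^\top A).\tag{1}$$
By Hadamard's inequality, $c(A)\ge0$, with equality exactly when the columns are orthogonal.

**Theorem 3.** *In the setting of Theorem 1, let $p$ and $f_0$ be $C^\infty$. For every penalty $\mathcal R$ and all $\varepsilon,\delta>0$, there is a $P$-preserving $C^\infty$ diffeomorphism $f=f_0\circ h$ of $\Omega$ with*
$$\sup_\Omega|f-f_0|\le\varepsilon,\qquad \mathbb E_P\,\mathcal R\big(D(g\circ f)\big)\le\delta .$$
*If $D(g\circ f_0)$ has condition number at most $\kappa$, then $\|Dh\|$ and $\|(Dh)^{-1}\|$ are bounded by a constant depending only on $d$ and $\kappa$.*

**Implication.** Take a smooth orthogonal $g$ of bounded condition number, and any $f_0\neq\mathrm{id}$ that is the identity outside a small ball. As $\varepsilon,\delta\to0$, we obtain smooth models that fit the data exactly, have uniformly bounded distortion, and have vanishing penalty. Yet they converge to the entangled model $g\circ f_0$. So even where exact smooth orthogonal models are identifiable, that identifiability is not stable under a small expected penalty.

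### 4.4 Which biases escape the theorem?

Neither invariance at the end of Section 3 can be dropped. Without invariance under orthogonal transformations, one could require a diagonal Jacobian, which forces a locally Lipschitz map on a cube to act coordinatewise. Without invariance under rescaling, one could constrain the column lengths. The next result shows that this second option can require exact equality of the lengths.

**Proposition 1.** *Let $P$ be uniform on $(0,1)^d$, and let $g$ be a generator for which $Dg^\top Dg$ is everywhere a multiple of $I$. For $\lambda\ge1$, consider the locally bi-Lipschitz bijections $f$ with properties 1 and 3 for which the column lengths of $D(g\circ f)$ have ratios at most $\lambda$ almost everywhere. If $\lambda=1$, every such $f$ only permutes and reflects coordinates. If $\lambda>1$, some such $f$ has property 2.*

## 5 Conclusions

We proved that the impossibility of unsupervised disentanglement persists when both competing generators have orthogonal Jacobian columns almost everywhere. Every diffeomorphism that preserves the prior is a uniform limit of such alternatives. The limits of this result suggest two directions for future work.

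**Smoothness as an explicit bias.** We do not show that our exact solutions are $C^1$, and we do not bound the second derivatives of the maps in Theorem 3. The conjecture of Buchholz et al. (2022) for smooth orthogonal models is therefore not decided here. Our results show that a proof of it must use more than Lipschitz regularity. A quantitative version must control more than the penalty and the distortion.

**Rough dependent priors.** For non-factorized priors, our construction uses local $C^1$ charts of constant density. We do not know the weakest assumption on $p$ under which Theorem 1 holds.

## References

- Brenier, Y. and Gangbo, W. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. Partial Differential Equations* 16, 2003.
- Buchholz, S., Besserve, M., and Schölkopf, B. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*, 2022.
- Buchholz, S. and Schölkopf, B. Robustness of nonlinear representation learning. *ICML*, 2024.
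- Conti, S., Dolzmann, G., and Kirchheim, B. Existence of Lipschitz minimizers for the three-well problem in solid-solid phase transitions. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 24, 2007.
- Ghosh, S., Gresele, L., von Kügelgen, J., Besserve, M., and Schölkopf, B. Independent mechanism analysis and the manifold hypothesis. arXiv:2312.13438, 2023.
- Gresele, L., von Kügelgen, J., Stimper, V., Schölkopf, B., and Besserve, M. Independent mechanism analysis, a new concept? *NeurIPS*, 2021.
- Gromov, M. *Partial Differential Relations*. Springer, 1986.
- Hestenes, M. R. Inversion of matrices by biorthogonalization and related results. *J. SIAM* 6, 1958.
- Horan, D., Richardson, E., and Weiss, Y. When is unsupervised disentanglement possible? *NeurIPS*, 2021.
- Hyvärinen, A. and Pajunen, P. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks* 12, 1999.
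- Khemakhem, I., Kingma, D. P., Monti, R. P., and Hyvärinen, A. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.
- Locatello, F., Bauer, S., Lucic, M., Rätsch, G., Gelly, S., Schölkopf, B., and Bachem, O. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.
- Müller, S. and Šverák, V. Convex integration with constraints and applications to phase transitions and partial differential equations. *J. Eur. Math. Soc.* 1, 1999.
- Nash, J. $C^1$ isometric imbeddings. *Ann. of Math.* 60, 1954.
- Reizinger, P., et al. Embrace the gap: VAEs perform independent mechanism analysis. *NeurIPS*, 2022.
- Rolínek, M., Zietlow, D., and Martius, G. Variational autoencoders pursue PCA directions (by accident). *CVPR*, 2019.
- Simon, M. C., Frossard, P., and De Vleeschouwer, C. Unsupervised disentanglement without compromises: How functional orthogonality enforces identifiability. arXiv:2606.21385, 2026.
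- Wei, Y., et al. Orthogonal Jacobian regularization for unsupervised disentanglement in image generation. *ICCV*, 2021.
- Zheng, Y., Ng, I., and Zhang, K. On the identifiability of nonlinear ICA: Sparsity and beyond. *NeurIPS*, 2022.

## A Proof of Theorem 1

We construct $f$ as $f_0\circ h$. Sections A.1 and A.2 split a single matrix, along shears, into matrices that have orthogonal columns and are entangled. Section A.3 realizes such splittings by diffeomorphisms that preserve $P$. Section A.4 passes to the limit on one cube, and Section A.5 joins the cubes.

### A.1 Orthogonalizing a matrix by shears

A *shear* is a matrix $N=a\xi^\top$ with $a\cdot\xi=0$. It satisfies $N^2=0$ and $\det(I+tN)=1$. A *segment* is a set
$$\{A(I+tN):-\alpha\le t\le\beta\},\qquad A\in GL_d,\quad\alpha,\beta\ge0,$$
where $N$ is a shear. Since $(I+sN)(I+tN)=I+(s+t)N$, any point of a segment can serve as its base point $A$.

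For $U\subset GL_d$, put $U^0=U$ and let $U^{k+1}$ be the union of all segments with both endpoints in $U^k$. These sets increase, and we write $\operatorname{hull}U=\bigcup_kU^k$. The hull contains every segment whose endpoints it contains. It lies in the convex hull of $U$, and taking hulls commutes with left multiplication by an invertible matrix.

**Lemma 1.** *Suppose that columns $i\ne j$ of $A\in GL_d$ have cosine $\sigma\rho$, where $\sigma=\pm1$ and $0<\rho<1$. Put*
$$u=\frac{A_i}{|A_i|},\qquad v=\frac{\sigma A_j}{|A_j|},\qquad w=\frac{u+v}{|u+v|}.$$
*Obtain $A^\pm$ from $A$ by replacing these two columns with*
$$A^\pm_i=|A_i|(u\pm\sqrt\rho\,w),\qquad A_j^\pm=\sigma|A_j|(v\mp\sqrt\rho\,w).$$
*Then $A^\pm=A(I\pm N)$ for a shear $N$. Columns $i,j$ of $A^\pm$ are orthogonal, and*
$$\|A^\pm-A\|\le\sqrt\rho\,\|A\|,\qquad c(A^\pm)=c(A)+\tfrac12\log(1-\rho^2).$$

*Proof.* Take
$$a=\frac{e_i/|A_i|+\sigma e_j/|A_j|}{|u+v|},\qquad \xi=\sqrt\rho\,\big(|A_i|e_i-\sigma|A_j|e_j\big).$$
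Then $a\cdot\xi=0$, $Aa=w$ and $A^\pm=A\pm w\xi^\top$. This gives the shear and the norm bound.

Since $u\cdot v=\rho$ and $w\cdot u=w\cdot v=\sqrt{(1+\rho)/2}$, we have
$$(u\pm\sqrt\rho\, w)\cdot(v\mp\sqrt\rho\, w)=0,$$
$$|u\pm\sqrt\rho\, w|^2\,|v\mp\sqrt\rho\, w|^2=(1+\rho)^2-2\rho(1+\rho)=1-\rho^2.$$
The determinant and the other columns are unchanged, so (1) gives the formula for $c$. ∎

Repeated use of Lemma 1 must not move the matrix too far. To control this, define
$$\Psi(t)=6d^{3/2}\big(t+4t^{1/4}\big),\qquad \mathcal B(A)=\Big\{X\in\mathbb R^{d\times d}:\|X-A\|\le\big(e^{\Psi(c(A))}-1\big)\|A\|\Big\}.$$
The radius of this closed ball is continuous in $A\in GL_d$. It is zero when $A$ has orthogonal columns.

**Lemma 2.** *For all $A\in GL_d$ and $\delta>0$,*
$$A\in\operatorname{hull}\{A':\ \det A'=\det A,\ c(A')<\delta,\ \mathcal B(A')\subset\mathcal B(A)\}.$$

*Proof.* Let $\rho$ be the largest absolute cosine between distinct columns of $A$. The Gram matrix of the normalized columns has eigenvalues $1+\lambda_k$, with $\sum\lambda_k=0$ and $\sum\lambda_k^2\le d^2\rho^2$. Also $c(A)=-\frac12\sum\log(1+\lambda_k)$. Since $-\log(1+\lambda)\le-\lambda+\lambda^2$ for $|\lambda|\le\frac12$,
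$$c(A)\le d^2\rho^2/2\qquad\text{whenever }\rho\le1/(2d).\tag{2}$$
Writing $c=c(A)$, we obtain in all cases
$$\rho\ge\frac{\min(1,\sqrt c)}{2d}.\tag{3}$$

If $c<\delta$, there is nothing to prove. Otherwise apply Lemma 1 to a pair of columns attaining $\rho$, and put $c'=c(A^\pm)$. Then $c-c'\ge\rho^2/2$. By (3),
$$\Psi'(c)=6d^{3/2}(1+c^{-3/4})\ge2\rho^{-3/2}.$$
As $\Psi$ is concave, $\Psi(c)-\Psi(c')\ge\Psi'(c)(c-c')\ge\sqrt\rho$. Therefore every $X\in\mathcal B(A^\pm)$ satisfies
$$\frac{\|X-A\|}{\|A\|}\le\sqrt\rho+\big(e^{\Psi(c')}-1\big)(1+\sqrt\rho)=e^{\Psi(c')}(1+\sqrt\rho)-1\le e^{\Psi(c)}-1 .$$
So $\mathcal B(A^\pm)\subset\mathcal B(A)$.

Repeat the splitting on each resulting matrix until its contrast is below $\delta$. By (3), every splitting lowers the contrast by at least $\min(1,\delta)/(8d^2)$. The process therefore stops at finite depth. ∎

### A.2 Forcing entanglement

**Lemma 3.** *For each $K\ge1$ there is $b=b(d,K)>0$ with the following property. Let $A$ have orthogonal columns, $\det A=1$ and $\|A\|\le K$. Let $\ell_1,\dots,\ell_d$ be unit vectors and let $\tau\in(0,1]$. Then $A$ lies in the hull of the matrices $A'$ that have orthogonal columns and satisfy*
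$$\det A'=1,\qquad\|A'-A\|\le\tau,\qquad|\ell_i\cdot A'_j|\ge b\tau\quad\text{for all }i,j.$$

*Proof.* We first describe a *turn* of size $r\in(0,\frac12]$ in columns $k\ne j$ of a matrix $X$ with orthogonal columns. Put $u=X_k/|X_k|$, $v=X_j/|X_j|$ and $s=r^2/\sqrt{1-r^4}\le r$. Replacing $X_k$ by $|X_k|(u\pm sv)$ gives the endpoints of a segment through $X$. At each endpoint, columns $k,j$ have cosine $\pm r^2$. Apply Lemma 1 to these columns at both endpoints.

We obtain four matrices $X'$ whose hull contains $X$. Columns $k,j$ remain in their original plane, so each $X'$ has orthogonal columns. Its determinant is $\det X$, and
$$\|X'-X\|\le\big(r+r(1+r)\big)\|X\|\le3r\|X\|.$$
The vector $w$ of Lemma 1 has component $\sqrt{(1-r^2)/2}\ge\frac12$ along our $u$. Hence
$$X'_j=|X_j|(\alpha u+\beta v)\quad\text{with }|\alpha|\ge r/2,\ |\beta|\le2.\tag{4}$$

Now set $\Lambda=(K+1)^d$, $\nu=1/(96\sqrt d\,\Lambda^2)$ and $r_n=\tau\nu^n$. A matrix with orthogonal columns, determinant $1$ and norm at most $K+1$ has all column lengths in $[1/\Lambda,\Lambda]$.

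Enumerate the pairs $(i,j)$ by $n=1,\dots,d^2$. In round $n$ we apply at most one turn of size $r_n$ to each current matrix. By induction, the total displacement from $A$ is at most $3\Lambda\sum_nr_n\le\tau\le1$. So the bounds on norms and column lengths hold after every round.

Consider round $n$, with pair $(i,j)$ and current matrix $X$. Put $v=X_j/|X_j|$. If $|\ell_i\cdot v|\ge r_n/(8\sqrt d)$, leave $X$ unchanged. Otherwise, since the normalized columns form an orthonormal basis, some $k\neq j$ has $|\ell_i\cdot X_k|/|X_k|\ge1/\sqrt d$. Turn columns $k,j$. By (4),
$$|\ell_i\cdot X_j'|\ge|X_j|\left(\frac{r_n}{2\sqrt d}-\frac{r_n}{4\sqrt d}\right).$$

In both cases, the inner product of $\ell_i$ with column $j$ has absolute value at least $r_n/(8\sqrt d\,\Lambda)$ after round $n$. All later rounds together change it by at most $6\Lambda\nu r_n=r_n/(16\sqrt d\,\Lambda)$. The lemma follows with $b=\nu^{d^2}/(16\sqrt d\,\Lambda)$. ∎

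### A.3 Realizing hulls by maps that preserve the prior

Fix an open cube $Q$ with $\overline Q\subset\Omega$. Let $\mathcal D$ be the group of $P$-preserving $C^1$ diffeomorphisms of $\mathbb R^d$ that equal the identity outside a compact subset of $Q$. If $p$ is $C^\infty$, we use $C^\infty$ charts and require the elements of $\mathcal D$ to be $C^\infty$.

**Lemma 4.** *Let $N$ be a shear, let $\alpha,\beta,\eta>0$ and let $z_0\in Q$. For every sufficiently small closed ball $E$ centered at $z_0$, there is $q\in\mathcal D$, equal to the identity outside $E$, such that:*

- *$Dq$ is everywhere within $\eta$ of $\{I+tN:-\alpha\le t\le\beta\}$;*
- *$Dq$ is within $\eta$ of $\{I-\alpha N,\,I+\beta N\}$ on a subset of $E$ of probability at least $(1-\eta)P(E)$.*

*Proof.* If $N=0$, take the identity. Otherwise write $N=a\xi^\top$ with $|\xi|=1$. We first treat Lebesgue measure on the unit ball.

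Choose a smooth $1$-periodic function $\theta$ with mean zero and values in $[-\alpha,\beta]$, equal to $-\alpha$ or $\beta$ outside a small fraction of its period. There is a smooth periodic $\Theta$ with $\Theta''=\theta$. Choose a smooth cutoff $\chi$ with values in $[0,1]$, compactly supported in the open unit ball and equal to $1$ outside a small fraction of that ball. For large $L$, define
$$\psi(z)=L^{-2}\chi(z)\,\Theta(L\,\xi\cdot z),\qquad V=(\xi\cdot\nabla\psi)\,a-(a\cdot\nabla\psi)\,\xi .$$
The field $V$ is divergence free, so its time-one flow $W$ preserves volume. Since $a\cdot\xi=0$, we have uniformly in $z$
$$V=O(L^{-1}),\qquad\xi\cdot V=O(L^{-2}),\qquad DV=\chi(z)\,\theta(L\,\xi\cdot z)\,N+O(L^{-1}).$$
Along a trajectory of duration one, both $z$ and the phase $L\,\xi\cdot z$ therefore change by $O(L^{-1})$. The variational equation, Grönwall's inequality and $N^2=0$ give
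$$DW(z)=I+\chi(z)\,\theta(L\,\xi\cdot z)\,N+O(L^{-1}).$$
The coefficient of $N$ lies in $[-\alpha,\beta]$. By periodic averaging, for large $L$ it equals $-\alpha$ or $\beta$ outside a small fraction of the ball. We can thus fix $W$ that has both asserted properties for Lebesgue measure, with $\eta/2$ in place of $\eta$.

Now take a regular chart at $z_0$ and compose it with an affine map so that $\varphi(z_0)=0$ and $D\varphi(z_0)=I$. In this chart, $P$ is a constant multiple of Lebesgue measure. For small $r$, put
$$q(z)=\varphi^{-1}\big(rW(\varphi(z)/r)\big)\quad\text{on }\{|\varphi|<r\},$$
and let $q$ be the identity elsewhere. Then $q\in\mathcal D$. As $r\to0$, we have $Dq(z)-DW(\varphi(z)/r)\to0$ uniformly on $\{|\varphi|<r\}$. This set lies between the balls about $z_0$ of radii $(1-o(1))r$ and $(1+o(1))r$. Since $p$ is continuous and positive, taking $r$ slightly smaller than the radius of $E$ proves the lemma. ∎

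For $h\in\mathcal D$, write $jh(z)=(h(z),Dh(z))\in Q\times GL_d$. For $\mathcal U\subset Q\times GL_d$, define $\mathcal U^k$ and $\operatorname{hull}\mathcal U$ separately in each fiber $\{y\}\times GL_d$.

If $\mathcal U$ is open, so are all these sets. Indeed, $\mathcal U^{k+1}$ is the union, over $N,\alpha,\beta$, of the sets
$$\{(y,M):\ (y,M(I-\alpha N))\in\mathcal U^k,\ (y,M(I+\beta N))\in\mathcal U^k\},$$
which are open by induction.

**Lemma 5.** *Let $\mathcal U$ be open, let $h\in\mathcal D$ satisfy $jh(Q)\subset\operatorname{hull}\mathcal U$, and let $\eta>0$. There is $h'\in\mathcal D$ with*
$$jh'(Q)\subset\operatorname{hull}\mathcal U,\qquad\sup|h'-h|\le\eta,\qquad P\{z\in Q:jh'(z)\notin\mathcal U\}\le\eta .$$

*Proof.* Let $G_k(h)=\{z\in Q:jh(z)\in\mathcal U^k\}$, an open set. We claim that for $k\ge1$ and $\eta'>0$ there is $h'\in\mathcal D$ with
$$jh'(Q)\subset\operatorname{hull}\mathcal U,\qquad \sup|h'-h|\le\eta',\qquad P(G_{k-1}(h'))\ge P(G_k(h))-\eta'.$$

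Let $z_0\in G_k(h)$ and $(y,M)=jh(z_0)$. There are a shear $N$ and $\alpha,\beta>0$ such that $(y,M(I-\alpha N))$ and $(y,M(I+\beta N))$ lie in $\mathcal U^{k-1}$. Here we take $N=0$ if $(y,M)\in\mathcal U^{k-1}$. The segment between these points is a compact subset of the open set $\mathcal U^k$.

Take $q$ from Lemma 4 on a ball $E$ about $z_0$. Then
$$j(h\circ q)(z)=\big(h(q(z)),\,Dh(q(z))\,Dq(z)\big).$$
Since $q(E)=E$, the pair $jh(q(z))$ tends to $(y,M)$ uniformly on $E$ as $E$ shrinks. Choose the tolerance in Lemma 4 small enough. Then every sufficiently small $E\subset G_k(h)$ has three properties: $j(h\circ q)(E)\subset\mathcal U^k$; the jet lies in $\mathcal U^{k-1}$ on a fraction at least $1-\eta'/2$ of the probability of $E$; and $\operatorname{diam}h(E)\le\eta'$.

By Vitali's covering theorem, finitely many disjoint balls of this kind cover $G_k(h)$ up to probability $\eta'/2$. Precomposing $h$ with their maps $q$ proves the claim.

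The sets $G_k(h)$ increase to $Q$. Choose $k\geq1$ with $P(Q\setminus G_k(h))\le\eta/2$, and apply the claim at levels $k,k-1,\dots,1$ with $\eta'=\eta/(2k)$. ∎

### A.4 The construction on one cube

Put $F=g\circ f_0$, and let $\nabla f_{0,i}$ be the gradient of the $i$-th component of $f_0$.

**Proposition 2.** *Assume that $\max p\le2\min p$ on $\overline Q$. Assume that on $Q$ the matrix $DF$ has condition number at most $\kappa$, and that its distinct columns have absolute cosines at most $\rho\le1$. Let $\tau\in(0,1]$.*

*There are $h_n\in\mathcal D$ and a $P$-preserving bi-Lipschitz bijection $h$ of $\mathbb R^d$, equal to the identity outside $Q$, such that $h_n\to h$ uniformly and $Dh_n\to Dh$ almost everywhere. With $C=C(d,\kappa)$, the following hold almost everywhere on $Q$.*

- *(a) $\|Dh-I\|$ and $\|(Dh)^{-1}-I\|$ are at most $C(\sqrt\rho+\tau)$, and the same holds for every $h_n$.*
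- *(b) $|\partial(f_0\circ h)_i/\partial z_j|\ge\tau\,|\nabla f_{0,i}(h(z))|/C$ for all $i,j$.*
- *(c) $D(F\circ h)$ has orthogonal columns.*

*Proof.* Let $S(y)$ be the positive multiple of $(DF(y)^\top DF(y))^{1/2}$ with determinant $1$. It is continuous in $y$, its singular values lie in $[1/\kappa,\kappa]$, and
$$c(DF(y)M)=c(S(y)M)\qquad\text{for all }M\in GL_d .$$
We have $c(S(y))\le d\log\kappa$. Using (2) when $\rho\le1/(2d)$ and this bound otherwise, we get $c(S(y))\le C_0\rho^2$. Hence $\mathcal B(S(y))$ has radius at most $C_1\sqrt\rho$. Both constants depend only on $d$ and $\kappa$.

Put $K=\sqrt d\,\kappa+C_1$, take $b=b(d,K)$ from Lemma 3, and let $R=\kappa(C_1\sqrt\rho+2\tau)$. Define
$$\mathcal T=\Big\{(y,M)\in Q\times\mathbb R^{d\times d}:\ \|M-I\|<R,\ \ |(Df_0(y)M)_{ij}|>\frac{b\tau}{2\kappa}|\nabla f_{0,i}(y)|\text{ for all }i,j\Big\},$$
$$\mathcal O=\big\{(y,M)\in Q\times GL_d:\ (y,S(y)^{-1}X)\in\mathcal T\text{ for all }X\in\mathcal B(S(y)M)\big\},$$
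$$\mathcal U_n=\{(y,M)\in\mathcal O:\ c(S(y)M)<1/n\}.$$
The set $\mathcal T$ is open. The balls $\mathcal B(S(y)M)$ are compact and vary continuously, so $\mathcal O$ and $\mathcal U_n$ are open too. Also $\mathcal U_n\subset\mathcal O\subset\mathcal T$. Lemma 2 gives $\mathcal O\subset\operatorname{hull}\mathcal U_n$. Therefore
$$\operatorname{hull}\mathcal U_n=\operatorname{hull}\mathcal O=:\mathcal H\qquad\text{for every }n.\tag{5}$$
By convexity, $\|M-I\|<R$ on $\mathcal H$.

*Step 1: $(y,I)\in\mathcal H$ for every $y\in Q$.* Write $S=S(y)$ and $H=\{A:(y,S^{-1}A)\in\mathcal H\}$. This set is open and equals its own hull.

Let $A\in\mathcal B(S)$ have orthogonal columns and determinant $1$. Then $\|A\|\le K$. Apply Lemma 3 with $\ell_i$ the unit vector along $S^{-1}\nabla f_{0,i}(y)$. Since $S$ is symmetric, each resulting $A'$ satisfies
$$|(Df_0(y)S^{-1}A')_{ij}|=|S^{-1}\nabla f_{0,i}(y)|\,|\ell_i\cdot A_j'|\ge\frac{b\tau}{\kappa}|\nabla f_{0,i}(y)|.$$
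It also satisfies $\|S^{-1}A'-I\|\le\kappa(C_1\sqrt\rho+\tau)<R$. So $(y,S^{-1}A')\in\mathcal T$. Since $\mathcal B(A')=\{A'\}$, this point lies in $\mathcal O$. It follows that $A\in H$.

Now consider the decreasing compact sets
$$Z_n=\{A\in\mathcal B(S):\det A=1,\ c(A)\le1/n\}.$$
We have just shown that their intersection lies in the open set $H$. Hence $Z_n\subset H$ for some $n$. By Lemma 2, $S\in\operatorname{hull}Z_n\subset H$, as required.

*Step 2: iteration.* Start with $h_0=\mathrm{id}$. By Step 1, (5) and Lemma 5, we can successively choose $h_n\in\mathcal D$, $n\geq1$, with
$$jh_n(Q)\subset\mathcal H,\qquad P\{z\in Q:jh_n(z)\notin\mathcal U_n\}\le2^{-n},\tag{6}$$
and with $h_n$ as uniformly close to $h_{n-1}$ as we wish.

After choosing $h_n$, pick a mollifier $\omega_n$ of radius at most $1/n$ such that $\|Dh_n*\omega_n-Dh_n\|_{L^1(Q)}\le2^{-n}$. Then require
$$\sup|h_{n+1}-h_n|\le\frac{2^{-n}}{1+\max_{k\le n}\|\nabla\omega_k\|_{L^1}} .$$
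The maps $h_n$ converge uniformly to a map $h$, and $\sup|h-h_n|\cdot\|\nabla\omega_n\|_{L^1}\le2^{1-n}$.

*Step 3: the limit.* On $Q$ we have $\|Dh_n-I\|<R$ and $|\det Dh_n|=p/(p\circ h_n)\ge\frac12$. By Cramer's rule, $\|(Dh_n)^{-1}\|$ is bounded in terms of $d$ and $\kappa$. The identity $M^{-1}-I=M^{-1}(I-M)$ then gives (a) for $h_n$.

Thus the $h_n$ and their inverses are uniformly Lipschitz on $\mathbb R^d$. By the Arzelà–Ascoli theorem, a subsequence of the inverses converges uniformly, and its limit is an inverse of $h$. So $h$ is a bi-Lipschitz bijection. It preserves $P$, as one sees by passing to the limit against bounded continuous test functions.

Next, write
$$Dh_n-Dh=(Dh_n-Dh_n*\omega_n)+D\big((h_n-h)*\omega_n\big)+(Dh*\omega_n-Dh).$$
The first two terms tend to zero in $L^1(Q)$ by Step 2. The third does so because the radii of the mollifiers tend to zero. Along a subsequence, therefore, $Dh_n\to Dh$ almost everywhere. This gives (a) for $h$.

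By (6), the Borel–Cantelli lemma and $p>0$, almost every $z\in Q$ satisfies $jh_n(z)\in\mathcal U_n$ for all large $n$. Passing to the limit in the inequalities defining $\mathcal T$ gives (b). Since $Dh(z)$ is invertible, continuity of $c$ gives $c(S(h(z))Dh(z))=0$, which is (c). ∎

### A.5 Joining the cubes

Cover $\Omega$ by a locally finite family of closed cubes $\overline Q\subset\Omega$ with disjoint interiors. After finitely subdividing each cube, we may assume that $\max p\le2\min p$ on $\overline Q$ and that $\operatorname{diam}f_0(\overline Q)\le\varepsilon$. The condition number of $DF$ is bounded on each cube by compactness.

Apply Proposition 2 on every cube, with $\rho=\tau=1$, to obtain maps $h_Q$. Define $h=h_Q$ on $\overline Q$. Each $h_Q$ maps its cube onto itself and fixes everything outside it. So $h$ is a well-defined bijection of $\Omega$ that preserves $P$. Near any point, $h$ is a composition of finitely many $h_Q$, and similarly for $h^{-1}$. Hence $h$ is locally bi-Lipschitz.

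Set $f=f_0\circ h$. Property 1 is immediate. The boundaries of the cubes form a null set, and a compact set meets only finitely many cubes. So (b) gives property 2, and (c) together with the invertibility of $Df$ gives property 3. Property 4 holds because $z$ and $h(z)$ lie in the same closed cube.

It remains to show that there are infinitely many such $f$. Apply Lemma 4 with $N\ne0$ and small $\eta$ on disjoint small balls. This gives infinitely many distinct $P$-preserving diffeomorphisms $f_0\circ q$ within $\varepsilon/2$ of $f_0$. By what we have proved, each is a uniform limit of locally bi-Lipschitz bijections with properties 1–4. A finite set cannot have an infinite closure. ∎

## B Proofs of the results in Section 4

**Proof of Corollary 1.** We use the following theorem of Brenier and Gangbo (2003): for $d\ge2$, every measurable map of the unit cube to itself that preserves Lebesgue measure is an $L^2$ limit of smooth volume-preserving diffeomorphisms of the cube.

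Let $u$ be uniform on the cube, and let $T_n(u)=nu\bmod1$, taken coordinatewise. Each $T_n$ preserves Lebesgue measure. By periodic averaging, $(u,T_n(u))$ converges in law to two independent uniform vectors. The same is true after replacing $T_n$ by a volume-preserving diffeomorphism within $L^2$ distance $1/n$ of it.

Conjugating by the marginal distribution functions gives $P$-preserving $C^1$ diffeomorphisms $\tilde f_n$ such that $(z,\tilde f_n(z))$ converges in law to $P\otimes P$. Apply Theorem 1 with $f_0=\tilde f_n$ and $\varepsilon=1/n$. ∎

**Proof of Theorem 2.** For (a), repeat Section A.5 with $f_0=\mathrm{id}$, using the given $\kappa,\rho,\tau$ on every cube. The bounds are parts (a) and (b) of Proposition 2.

For (b), put $G=Dg^\top Dg$ and $E_n=Df_n-I$. The $E_n$ are bounded and are the derivatives of maps that tend uniformly to zero. So $E_n\to0$ weak-$*$ in $L^\infty$. For $i\ne j$, property 3 says that
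$$(e_i+E_ne_i)^\top G(f_n)\,(e_j+E_ne_j)=0\quad\text{almost everywhere.}$$
Average this identity over a small ball about $y\in\Omega$ and let $n\to\infty$. On that ball $G(f_n)\to G$ uniformly, so the terms linear in $E_n$ vanish in the limit. The quadratic term is bounded by $R^2\|G(f_n)\|_{\mathrm{op}}$.

Shrinking the ball gives $|G_{ij}(y)|\le R^2\|G(y)\|_{\mathrm{op}}$. Since $\sqrt{G_{ii}G_{jj}}\ge\|G\|_{\mathrm{op}}/\kappa^2$, every absolute cosine is at most $\kappa^2R^2$. Hence $\rho\le\kappa^2R^2$. ∎

**Proof of Theorem 3.** Use the cubes of Section A.5. On each cube $Q$, take the sequence $h_n$ of Proposition 2, which now consists of $C^\infty$ maps. The matrices $D(F\circ h_n)$ stay in a compact set of matrices of rank $d$. They converge almost everywhere to matrices with orthogonal columns. By dominated convergence, some $n=n(Q)$ satisfies
$$\int_Q\mathcal R\big(D(F\circ h_n)\big)\,dP\le\delta\,P(Q).$$

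The maps $h_{n(Q)}$ are the identity near the boundaries of their cubes, and the family of cubes is locally finite. They therefore join to a $P$-preserving $C^\infty$ diffeomorphism $h$ of $\Omega$. Summing over the cubes bounds the expected penalty of $f=f_0\circ h$ by $\delta$. As before, $|f-f_0|\le\varepsilon$. If one $\kappa$ works on all cubes, Proposition 2(a) gives the uniform bounds on $Dh$ and $(Dh)^{-1}$. ∎

**Proof of Proposition 1.** The Gram matrix of $D(g\circ f)$ is a positive multiple of $Df^\top Df$.

If $\lambda>1$, apply Theorem 2(a) with $\kappa=1$ and $\rho=0$. The ratios of column lengths are at most $(1+C\tau)/(1-C\tau)$, which is below $\lambda$ for small $\tau$.

If $\lambda=1$, then $Df^\top Df$ is a multiple of $I$ almost everywhere. Preservation of the uniform prior gives $|\det Df|=1$, so $Df$ is an orthogonal matrix almost everywhere. The same holds for the derivative of $f^{-1}$. Since the cube is convex, both $f$ and $f^{-1}$ are $1$-Lipschitz. Thus $f$ is an isometry of the cube onto itself, and such an isometry only permutes and reflects coordinates. ∎
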